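\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PB}{\overline{\mathbb{P}}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\Var}{\operatorname{Var}}

\title{Elasticity estimation from ranks for small-noise CEV diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
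The state mapping that turns a CEV diffusion into a CIR-type process depends on the unknown elasticity $\vartheta$. It is increasing, however, so the ranks of the mapped sample are observable. We determine how well $\vartheta$ can be estimated from these ranks, or equivalently from $n$ observations made through an unknown increasing function, as the noise level $\varepsilon$ tends to zero. If $n\varepsilon^2\to\infty$, the ranks carry the same local information as a continuous record of the increments of the Lamperti process. If $n\varepsilon^2$ has a finite positive limit, the rate is still $\varepsilon^{-1}$ but information is lost: ranking adds an independent Brownian error to the path, with an intensity determined by the Fisher information in the ordering of a drifting random walk. If $n\varepsilon^2\to0$, the optimal variance is $(1-\vartheta)^2$ divided by the number of upward moves. Consistent estimation is possible exactly when $2\log n-3\log\log n-K_0/(n\varepsilon^2)\to\infty$, for an explicit constant $K_0$. One rank estimator attains the local asymptotic minimax bound over all estimators in all three regimes.
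\end{abstract}

\section{Introduction}
\subsection{CEV diffusions and their ranks}
Let $W$ be a standard Brownian motion, fix $T>0$, and put $\Delta_n=T/n$ and $t_i=i\Delta_n$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Pb=1-\Phi$. Weak convergence is denoted by $\Rightarrow$, and $C$ is a constant that may change from line to line.

\begin{definition}[Small-noise CEV model]
For $\mu<0$, $\nu>0$, $\vartheta\in(1/2,1)$ and $\varepsilon>0$, the small-noise version of the model of Cox \cite{cox} is
\[
dX_t=\mu X_t\,dt+\varepsilon\nu X_t^{\vartheta}\,dW_t,\qquad X_0=x_0>0,
\]
with absorption at $0$. Its noiseless path is $\cX_t=x_0e^{\mu t}$.
\end{definition}

Ning and Shimizu \cite{NS} estimate $\vartheta$, for known $\mu$, by turning it into a drift parameter. Their state mapping $\mathcal T(x;\vartheta)\propto x^{2(1-\vartheta)}$ leads to CIR-type dynamics with mean-reversion speed $\beta(\vartheta)=-2\mu(1-\vartheta)$. They insert a realized-variance estimate of $\vartheta$ into $\mathcal T$, estimate $\beta$ by least squares, and obtain the rate $\varepsilon^{-1}$ when $n\varepsilon^3\to\infty$. The first step cannot be omitted from that procedure. Indeed, $\mathcal T(\cX_t;\vartheta)$ decays at rate $\beta(\vartheta)$ for every trial value $\vartheta$, so to leading order the regression returns the value that was inserted.

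One feature of the correctly mapped sample can be seen without any first step. Since $\mathcal T(\cdot\,;\vartheta)$ is increasing, that sample has the same ranks as the data.

\begin{definition}[Ranks and upward moves]
The rank vector $R_n$ has coordinates $\#\{l:X_{t_l}<X_{t_i}\}$, $0\le i\le n$. The indicator of an upward move is $Y_i=\mathbf 1\{X_{t_i}>X_{t_{i-1}}\}$, $1\le i\le n$.
\end{definition}

We ask whether $\beta$, and hence the elasticity, can be recovered from $R_n$, and with what precision. The same question arises when the state is recorded on an unknown increasing scale. In that case the volatility of the recorded process no longer identifies $\vartheta$, and the drift has to be used.

Small noise has two opposing effects here. It makes the drift easier to estimate, but it also makes the sample closer to monotone, and all decreasing samples have the same ranks. The balance is described by the following function.

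\begin{definition}[Ordinal information]\label{def:J}
Let $\mathsf I_k(\lambda)$ be the Fisher information about $\lambda$ in the ordering of the positions $S_0,\dots,S_k$ of a random walk with independent $\cN(\lambda,1)$ steps. For $\lambda\ge0$, set
\[
J(\lambda):=\lim_{k\to\infty}\mathsf I_k(\lambda)/k=\sup_k\mathsf I_k(\lambda)/k .
\]
The limit exists and equals the supremum because $\mathsf I_{k+l}\ge\mathsf I_k+\mathsf I_l$. This inequality holds since the orderings of $S_0,\dots,S_k$ and $S_k,\dots,S_{k+l}$ are independent functions of the full ordering.
\end{definition}

\subsection{Literature review}
\subsubsection{Inference for Small-Noise and CEV-Type Diffusions}
When the state itself is observed, drift parameters are estimated at rate $\varepsilon^{-1}$ and diffusion parameters at rate $\sqrt n$; see \cite{SU,GS,GLV}. Incomplete observations of a small-noise diffusion can be asymptotically sufficient for the drift \cite{Lar,GLN}, and Mariucci \cite{Mar} proves equivalence with the Euler scheme when $n\varepsilon\to\infty$. For ergodic CKLS processes with known elasticity, Ning and Shimizu \cite{NS2} show that high-frequency sampling preserves the information about the drift. All these results use a known scale for the state.

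\subsubsection{Inference under Unknown Monotone Transformations}
The closest model is that of Bu, Hadri and Kristensen \cite{BHK}, who observe a parametric diffusion through an unknown monotone function. They study identification through normalizing transformations and prove asymptotic normality in the stationary case, building on work on copula Markov models such as \cite{CWY}. A small-noise path on a fixed horizon is transient, so its scale cannot be recovered from a stationary marginal distribution.

Le Cam and Yang \cite{LY88} study when local asymptotic normality (LAN) survives a reduction of the data. For ranks of independent observations, Bickel and Ritov \cite{BR} and Hoff, Niu and Wellner \cite{HNW} prove LAN by approximating the log-likelihood ratio of a parametric submodel with a rank statistic. Hoff and Basu \cite{HB} relate the information lost in rank regression to a conditional variance. Orderings of a fixed number of positions of a random walk are studied in \cite{EM,Bandt}. We know of no earlier analysis of the ranks of a small-noise diffusion.

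\subsection{Contributions and paper organization}
Theorem~\ref{thm:main} gives the optimal rate and constant for every relation between $n$ and $\varepsilon$, and the exact threshold for consistency. In particular, the rate $\varepsilon^{-1}$ of \cite{NS} is attainable from ranks exactly when $n\varepsilon^2$ stays bounded away from zero. It is then the optimal rate under an unknown scale. The estimators use none of $\varepsilon$, $\nu$ and $x_0$.

The main tool is a limit theorem for the conditional law of a Gaussian random walk given its ordering (Theorem~\ref{thm:cond}). When $n\varepsilon^2$ is of order one, the ranks reveal only a fraction $J$ of the driving noise. The hidden part accumulates and feeds back through the drift. The limit experiment is therefore a partially observed linear system, and its information is given by a variational problem. This holds for general scalar diffusions (Theorem~\ref{thm:general}). When $n\varepsilon^2\to0$, a censoring argument shows that the signs of the increments are locally asymptotically sufficient for the ranks.

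Three devices are borrowed. The total-variation comparison by Girsanov's theorem and Pinsker's inequality is used as in \cite{NS}. The discretized one-step estimator is Le Cam's \cite{LY00}. The use of Ramsey's theorem to reduce a procedure to comparisons comes from decision-tree complexity \cite{MSM}.

Section~\ref{sec:2} gives the assumptions and the estimators, Section~\ref{sec:3} the main result and its proof, and Section~\ref{sec:4} some numerical values. Appendix~\ref{app:A} studies the ordering of a Gaussian random walk, and Appendix~\ref{app:B} applies this to the CEV model.

\section{Assumptions and Estimator Construction}\label{sec:2}
\subsection{Assumptions}
\noindent\textbf{(A1) Observation scheme.} \emph{The data are $g(X_{t_0}),\dots,g(X_{t_n})$, where $g$ is an unknown member of the class $\mathcal G$ of continuous strictly increasing functions. We let $n\to\infty$ and $\varepsilon=\varepsilon_n\to0$, with $T$ fixed.}

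\medskip
\noindent\textbf{(A2) Parameters.} \emph{The true elasticity is $\vartheta_0\in(1/2,1)$. The coefficient $\mu<0$ is known and $\nu>0$ is unknown. The values of $\varepsilon$ and $x_0$ may be known or unknown.}

\medskip
\noindent\textbf{(A3) Regimes.} \emph{The sequence $n\varepsilon^2$ tends to $\infty$ (regime I), to a finite positive number (regime II), or to $0$ (regime III).}

\medskip
Every sequence has a subsequence along which (A3) holds.

\subsection{Lamperti reduction and Gaussian benchmarks}
Put $\kappa=\beta(\vartheta)/2$, so that $\vartheta=1+\kappa/\mu$, and define
\[
L_t=\frac{X_t^{1-\vartheta}}{\varepsilon\nu(1-\vartheta)},\qquad A_t=L_0-L_t .
\]
The ordering of $(A_{t_i})$ is the reverse of the ordering of the data. Before absorption, It\^o's formula gives
\begin{equation}\label{eq:A}
dA_t=\Big[\kappa(L_0-A_t)+\frac{\vartheta}{2(1-\vartheta)L_t}\Big]dt-dW_t .
\end{equation}
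For given $n,\varepsilon,x_0$, we replace $(\nu,\vartheta)$ by the equivalent parameter
\[
\eta=(\log\lambda,\kappa)^\top,\qquad \lambda:=L_0e^{-\kappa T}(e^{\kappa\Delta_n}-1)/\sqrt{\Delta_n}.
\]
The noiseless version of $A$ is $M_\eta(t)=L_0(1-e^{-\kappa t})$. Its standardized increments are
\[
m_i(\eta):=\frac{M_\eta(t_i)-M_\eta(t_{i-1})}{\sqrt{\Delta_n}}=e^{z_i^\top\eta},\qquad z_i=(1,T-t_i)^\top .
\]
Thus $\lambda$ is the signal-to-noise ratio of the last step. The true parameter is $\eta_n=(\log\lambda_n,\kappa_0)^\top$, where
\begin{equation}\label{eq:lambda}
\lambda_n^2=\frac{K_0}{n\varepsilon^2}\big(1+O(n^{-1})\big),\qquad K_0:=\frac{\mu^2T\cX_T^{2(1-\vartheta_0)}}{\nu^2}.
\end{equation}
The limit $\lambda_*$ of $\lambda_n$ is zero in regime I, finite and positive in regime II, and infinite in regime III.

We use three laws for $A$. The exact model is $\PP_\eta$. Under $\PB_\eta$ we have $A=M_\eta+U$, where $dU=-\kappa U\,dt+dB$, $U_0=0$, and $B$ is a Brownian motion. Under $\QQ_\eta$ we have $A=M_\eta+B$, so the $Y_i$ are independent with means $\Pb(m_i(\eta))$. The expected number of upward moves under $\QQ_{\eta_n}$ is
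\[
N_n:=\sum_{i=1}^n\Pb\big(m_i(\eta_n)\big).
\]
The local parameters are $\eta_n+\delta_nh$, $h\in\R^2$, with
\[
\delta_n=\begin{cases}\operatorname{diag}(r_n,r_n)&\text{in regimes I and II},\\
N_n^{-1/2}\operatorname{diag}(\lambda_n^{-2},\kappa_0)&\text{in regime III},\end{cases}
\qquad r_n:=\frac{\sqrt{\Delta_n}}{\lambda_n}\sim\frac{\varepsilon\nu}{|\mu|\cX_T^{1-\vartheta_0}} .
\]
The corresponding laws and elasticity are written $\PP_{n,h}$, $\PB_{n,h}$, $\QQ_{n,h}$ and $\vartheta_{n,h}$.

\subsection{Elasticity estimation from upward moves}
Define
\[
\Psi_n(\eta)=\sum_{i=1}^n z_i\big[Y_i-\Pb(e^{z_i^\top\eta})\big],\qquad\eta\in\R^2 .
\]
Its Jacobian $\sum_i m_i\phi(m_i)z_iz_i^\top$ is positive definite for $n\geq2$. Hence $\Psi_n$ is the gradient of a strictly convex function and has at most one zero. Let $\widetilde\eta_n=(\log\widetilde\lambda_n,\widetilde\kappa_n)^\top$ be this zero, or a fixed value if there is none, and set
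\[
\widetilde\vartheta_n=1+\widetilde\kappa_n/\mu .
\]
This estimator depends only on the number of upward moves and on their average time.

\subsection{Efficient rank estimator}
Let $\widehat N_n=1\vee\sum_iY_i$. Let $d_2$ be the largest integer power of $2$ not exceeding $\widehat N_n^{-1/2}/(1\wedge\widetilde\lambda_n)$, and let $d_1$ be the largest one not exceeding $d_2/(1\vee\widetilde\lambda_n^2)$. Put $d=\operatorname{diag}(d_1,d_2)$, and round $\widetilde\eta_n$ coordinatewise to a point $\eta^*\in d\mathbb Z^2$.

Write $\PB_\eta(R_n)$ for the $\PB_\eta$-probability of the observed rank vector. Let $q$ be the polynomial of degree at most two that agrees with $v\mapsto\log\PB_{\eta^*+dv}(R_n)$ at the six points $0,\pm e_1,\pm e_2,e_1+e_2$. Define
\[
\widehat\eta_n=(\log\widehat\lambda_n,\widehat\kappa_n)^\top=\eta^*+d\operatorname*{arg\,max}_v q(v),\qquad \widehat\vartheta_n=1+\widehat\kappa_n/\mu .
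\]
If any step is undefined, put $\widehat\eta_n=\widetilde\eta_n$. The construction is the same in all regimes.

\section{Main Asymptotic Result}\label{sec:3}
For measurable $j:[0,T]\to[0,1]$ and $f\in L^2[0,T]$, define the quadratic form
\begin{equation}\label{eq:E}
\cE_j(f)=\min\Big\{\int_0^T\big[(u'+\kappa_0u)^2+y^2\big]dt:\ u',y\in L^2,\ u(0)=0,\ \sqrt j\,u'+\sqrt{1-j}\,y=\sqrt j\,f\Big\}.
\end{equation}
If $j\equiv1$, the constraint is $u'=f$. If $j<1$, then $y^2=\frac{j}{1-j}(f-u')^2$. Put
\begin{equation}\label{eq:V}
V_j=\frac{\nu^2}{\mu^4\min_{c\in\R}\cE_j\big((t-c)\cX_t^{1-\vartheta_0}\big)},\qquad\text{so that}\qquad
V_1=\frac{\nu^2(1-\vartheta_0)^2}{\mu^2\min_{c\in\R}\int_0^T(\cX_t^{1-\vartheta_0}-c)^2dt}.
\end{equation}
To see the second formula, note that $u'=(t-c)\cX_t^{1-\vartheta_0}$ gives $u'+\kappa_0u=c'-\cX_t^{1-\vartheta_0}/\kappa_0$, where $c'$ ranges over $\R$ as $c$ does. Finally, let
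\[
\sigma_n^2=\begin{cases}
\varepsilon^2V_1&\text{in regime I},\\
\varepsilon^2V_j\quad\text{with }j(t)=J(\lambda_*e^{\kappa_0(T-t)})&\text{in regime II},\\
(1-\vartheta_0)^2/N_n&\text{in regime III}.
\end{cases}
\]

\begin{theorem}[Consistency threshold and efficient estimation]\label{thm:main}
Assume (A1)--(A3). Then $N_n\to\infty$ if and only if
\begin{equation}\label{eq:thr}
2\log n-3\log\log n-\frac{K_0}{n\varepsilon^2}\longrightarrow\infty .
\end{equation}
Suppose that \eqref{eq:thr} holds.
\begin{itemize}
\item[(a)] For every bounded sequence $h_n$,
\[
\sigma_n^{-1}\big(\widehat\vartheta_n-\vartheta_{n,h_n}\big)\Rightarrow\cN(0,1)\qquad\text{under }\PP_{n,h_n}.
\]
\item[(b)] Let $\check\vartheta_n$ be any estimators based on $g(X_{t_0}),\dots,g(X_{t_n})$, and let $w:[0,\infty)\to[0,1]$ be continuous and nondecreasing. Then
\[
\lim_{H\to\infty}\liminf_{n\to\infty}\ \sup_{|h|\le H}\ \sup_{g\in\mathcal G}\ \E_{n,h}\,w\big(\sigma_n^{-1}|\check\vartheta_n-\vartheta_{n,h}|\big)\ \ge\ \int_\R w(|x|)\phi(x)\,dx .
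\]
\item[(c)] In every regime, $\widetilde\vartheta_n-\vartheta_0=O_{\PP}(\sigma_n)$. In regime II, $V_1<V_j<\infty$. In regime III, $\widetilde\vartheta_n$ also satisfies (a), and
\begin{equation}\label{eq:III}
N_n\sim\frac{n\,\phi(\lambda_n)}{\kappa_0T\lambda_n^3},\qquad
\sqrt{\widehat N_n}\;\frac{\widetilde\vartheta_n-\vartheta_0}{1-\widetilde\vartheta_n}\Rightarrow\cN(0,1).
\end{equation}
\end{itemize}
Suppose that \eqref{eq:thr} fails.
\begin{itemize}
\item[(d)] For each $\vartheta'\in(1/2,1)\setminus\{\vartheta_0\}$ there is $\nu'>0$ such that no estimator of the elasticity is consistent, uniformly in $g\in\mathcal G$, at both $(\nu,\vartheta_0)$ and $(\nu',\vartheta')$.
\end{itemize}
\end{theorem}

For example, suppose that $n\varepsilon^2\log n\to b$. If $b>K_0/2$, the optimal error is $n^{-1/2+K_0/(4b)+o(1)}$. If $b<K_0/2$, there is no consistent estimator. For a given sample size, the smallest order of the error is $n^{-1/2}$, and it is reached only when $\varepsilon\asymp n^{-1/2}$.

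\subsection{Proof of the main theorem}
\begin{remark}[Structure of the proof]
Appendix~\ref{app:B} passes from $\QQ$ to $\PB$ to $\PP$ and proves the following when $N_n\to\infty$. There are rank statistics $\Xi_n$ and a positive definite matrix $\Gamma$ such that, for bounded $h_n$ and under $\PB_{n,0}$,
\begin{equation}\label{eq:LAN}
\log\frac{\PB_{n,h_n}(R_n)}{\PB_{n,0}(R_n)}=h_n^\top\Xi_n-\tfrac12h_n^\top\Gamma h_n+o_{\PP}(1),\qquad\Xi_n\Rightarrow\cN(0,\Gamma),
\end{equation}
and
\begin{equation}\label{eq:sig}
\mu^{-2}(\delta_n\Gamma^{-1}\delta_n)_{22}\sim\sigma_n^2 .
\end{equation}
These are Theorems~\ref{thm:LAN12} and~\ref{thm:LAN3}. The two sequences of laws in a LAN expansion are mutually contiguous, so the expansion persists when each is changed by $o(1)$ in total variation. By Lemma~\ref{lem:TV}, \eqref{eq:LAN} therefore holds for $\PP$ as well.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
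\textbf{Step 1 (Threshold).} In regimes I and II, $N_n\asymp n$ and \eqref{eq:thr} holds. Consider regime III. By \eqref{eq:lambda}, we may replace $K_0/(n\varepsilon^2)$ by $\lambda_n^2$ in \eqref{eq:thr}. Since $N_n\le ne^{-\lambda_n^2/2}$, each of the two conditions implies that $\lambda_n^2\le2\log n$ eventually. Lemma~\ref{lem:N} then gives the first formula in \eqref{eq:III}, so
\[
2\log N_n=2\log n-3\log\lambda_n^2-\lambda_n^2+O(1).
\]
Along the indices with $\lambda_n^2\le\log n$, both conditions hold. Along the others, $\log\lambda_n^2=\log\log n+O(1)$. This proves the equivalence, and the same argument proves it along any subsequence.

\textbf{Step 2 (Parts (a) and (c)).} Lemma~\ref{lem:prelim} shows that $\delta_n^{-1}(\widetilde\eta_n-\eta_n)$ is tight and that $\widehat N_n/N_n\to1$ in probability. Hence $\delta_n^{-1}d$, $d^{-1}\delta_n$ and $\delta_n^{-1}(\eta^*-\eta_n)$ are tight. Because of the rounding, $(d,\eta^*)$ lies with probability arbitrarily close to one in a deterministic set of bounded cardinality on which these three quantities are bounded. Thus \eqref{eq:LAN} holds at the six random points
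\[
h(v)=\delta_n^{-1}(\eta^*+dv-\eta_n).
\]
Interpolation is linear and reproduces quadratic polynomials. So the nonconstant coefficients of $q$ differ by $o_{\PP}(1)$ from those of $h(v)^\top\Xi_n-\frac12h(v)^\top\Gamma h(v)$. Consequently,
\[
\delta_n^{-1}(\widehat\eta_n-\eta_n)=\Gamma^{-1}\Xi_n+o_{\PP}(1).
\]
Le Cam's third lemma and \eqref{eq:sig} give (a). In regime III, $\widetilde\eta_n$ has the same expansion by Lemma~\ref{lem:prelim}. The inequality $V_1<V_j<\infty$ is part of Theorem~\ref{thm:LAN12}. This proves (c).

\textbf{Step 3 (Part (b)).} By \eqref{eq:LAN} and \eqref{eq:sig}, the local asymptotic minimax theorem \cite[Theorem~3.11.5]{VW} applies to the ranks. For all randomized rank estimators $\vartheta_n'$, it gives
\[
\sup_{F\subset\R^2\text{ finite}}\ \liminf_n\ \max_{h\in F}\ \E_{n,h}\,w\big(\sigma_n^{-1}|\vartheta_n'-\vartheta_{n,h}|\big)\ge\int w(|x|)\phi(x)\,dx .
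\]
It suffices here to take $F\subset\QQ^2$, the points with rational coordinates. Indeed, \eqref{eq:LAN} shows that the limiting total-variation distance between the laws of $R_n$ at $h$ and $h'$ tends to zero as $h'\to h$, and $w$ is uniformly continuous. Let $F_n$ be finite sets increasing to the set of rational points, slowly enough that $\sup_{h\in F_n}|\delta_nh|\to0$. By Lemma~\ref{lem:TV}, ties have probability $o(1)$ uniformly over $F_n$. Lemma~\ref{lem:Ramsey} therefore provides randomized rank estimators whose risk at every $h\in F_n$ exceeds the supremum over $g$ of the risk of $\check\vartheta_n$ by at most $o(1)$. This proves (b).

\textbf{Step 4 (Part (d)).} Pass to a subsequence on which $N_n$ is bounded. Choose $\nu'$ so that $(\nu',\vartheta')$ has the same constant $K_0$. By Step~1, the corresponding sequence $N_n'$ is bounded too. Under $\QQ_{\eta_n}$, the rank vector $(n,n-1,\dots,0)$ has probability $\prod_i\Phi(m_i)\ge e^{-2N_n}$. The density $d\PB_{\eta_n}/d\QQ_{\eta_n}$ in Lemma~\ref{lem:TV} is positive, and its law does not depend on $n$. Hence this rank vector eventually has probability at least some $p>0$ in the exact model, under both parameters. Any randomized rank estimator then errs by at least $|\vartheta'-\vartheta_0|/2$ with probability at least $p/2$ under one of them. Lemma~\ref{lem:Ramsey} extends this to all estimators.
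\end{proof}

\begin{remark}[Scope]
If $g$ is known, the $\sqrt n$-consistent estimators of \cite{SU,GS,GLV} are available, and rank estimators are not meant to replace them. Parts (b) and (d) use the whole class $\mathcal G$; we do not treat classes with a prescribed smoothness bound. The estimator $\widehat\vartheta_n$ requires six $n$-dimensional Gaussian orthant probabilities, whose computation we do not address. The estimator $\widetilde\vartheta_n$ requires only a convex minimization in two variables.
\end{remark}

\subsection{Other scalar diffusions}
In the Lamperti coordinate, a general small-noise diffusion has the form
\[
dX_t=\big[b_\theta(X_t)+\varepsilon^2c_\theta(X_t)\big]dt+\varepsilon\,dW_t,\qquad X_0=0,\quad\theta\in\R^p .
\]
Let $x^\theta$ solve $\dot x=b_\theta(x)$ with $x(0)=0$.

\begin{theorem}[LAN of the ranks]\label{thm:general}
Let $b$ be $C^1$ in $(\theta,x)$ with $\partial_xb$ bounded, let $c$ be bounded and measurable, and let $b_{\theta_0}(0)>0$. Suppose that $\varepsilon\to0$ and $\sqrt{\Delta_n}/\varepsilon\to\rho\in[0,\infty)$. Then the laws of $R_n$ at $\theta_0+\varepsilon h$ satisfy the expansion \eqref{eq:LAN}, with
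\[
h^\top\Gamma h=\cE_j\Big(\frac{d}{dt}\,h^\top\partial_\theta x^{\theta_0}(t)\Big),\qquad j(t)=J\big(\rho\,b_{\theta_0}(x^{\theta_0}(t))\big).
\]
Here $\kappa_0$ in \eqref{eq:E} is replaced by $\kappa(t)=-\partial_xb_{\theta_0}(x^{\theta_0}(t))$.
\end{theorem}

The proof is in Subsection~\ref{sub:12}. It shows that, in the limit, one observes the fluctuation $(X-x^{\theta_0})/\varepsilon$ plus an independent error $\int_0^t\sqrt{1/j-1}\,dB'$, where $B'$ is a Brownian motion. The error vanishes exactly when $\rho=0$.

\section{Numerical Illustration}\label{sec:4}
The values below are evaluations of closed formulas; no simulation was performed. We have no closed form for $J$, but Lemma~\ref{lem:J} gives the following bounds.
\begin{center}
\begin{tabular}{lccc}
\toprule
$\lambda$&$0.5$&$1$&$2$\\
\midrule
Lower bound for $J(\lambda)$&$0.58$&$0.43$&$0.13$\\
Upper bound for $J(\lambda)$&$0.89$&$0.67$&$0.34$\\
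\bottomrule
\end{tabular}
\end{center}
The baseline of \cite{NS} is $\mu=-0.8$, $\nu=0.7$, $\vartheta_0=0.7$, $x_0=2$ and $T=1$, for which $K_0\approx1.225$. All designs used there have $\lambda_n<0.06$, which places them close to regime I. Formula \eqref{eq:V} gives $V_1\approx12.0$. The estimator of \cite{NS}, which uses the true scale and $\nu$, has asymptotic variance $0.058$. For $T=10$, the two values are $0.072$ and $0.029$. An unknown scale is thus costly on a short horizon, because $\kappa_0$ must then be inferred from the curvature of a nearly straight path.

\appendix
\section{The Ordering of a Gaussian Random Walk}\label{app:A}
In this appendix, $\xi_1,\dots,\xi_n$ are independent standard normal variables and the $m_i$ are deterministic. We put $D_i=m_i+\xi_i$, $S_i=D_1+\dots+D_i$ and $Y_i=\mathbf 1\{D_i<0\}$. The $\sigma$-field $\cR_n$ is generated by the ordering of $S_0=0,S_1,\dots,S_n$. If the means move in a direction $c\in\R^n$, the score of the ordering is $\E[\sum_ic_i\xi_i\mid\cR_n]$. In particular, when all $m_i=\lambda$,
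\begin{equation}\label{eq:Ik}
\mathsf I_n(\lambda)=\Var\E[S_n\mid\cR_n]=n-\E\Var(S_n\mid\cR_n).
\end{equation}
We use the following case of the Brascamp--Lieb moment inequality \cite[Theorem~5.1]{BL}. If $\xi$ is a standard Gaussian vector conditioned on a convex set of positive probability, then
\begin{equation}\label{eq:BL}
\Var(c^\top\xi)\le|c|^2,\qquad\E(c^\top\xi-\E c^\top\xi)^4\le3|c|^4 .
\end{equation}

\subsection{Comparison of ranks and signs}
\begin{lemma}[Censoring bound]\label{lem:cens}
Suppose that $m_i\ge m_*\ge1$ for all $i$. There is a universal constant $C$ such that, for all $c\in\R^n$,
\[
\Big\|\E\Big[\sum_ic_i\xi_i\Bigm|\cR_n\Big]-\sum_ic_i\E[\xi_i\mid Y_i]\Big\|_2\le\Big(\sum_ic_i^2\,\Pb(m_i)\Big)^{1/2}+Ce^{-3m_*^2/8}|c| .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1 (Censored scores).} For $u\in\R$, let $\psi(x,u)=x$ if $x\le u$, and $\psi(x,u)=\phi(u)/\Pb(u)$ otherwise. Then $\psi(\xi_1,u)=\E[\xi_1\mid\xi_1\wedge u]$ is a centered martingale in $u$. Its variance satisfies
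\[
\iota(u):=\Phi(u)-u\phi(u)+\phi(u)^2/\Pb(u)\le C\Phi(u)^{3/4},
\]
because $\iota\le1$ and $\iota(u)\le C(1+u^2)\Phi(u)$ for $u\le0$.

For an interval $I\subset\{1,\dots,n\}$, put $D_I=\sum_{l\in I}D_l$. For $1\le k\le n$, define
\[
\tau_i^k=\max_{I\ni i,\ |I|\le k}(D_i-D_I),\qquad\zeta_i^k=\psi(\xi_i,\tau_i^k-m_i),\qquad\zeta_i^0=\E[\xi_i\mid Y_i].
\]
The threshold $\tau_i^k$ does not depend on $D_i$, and $\tau_i^1=0$.

The ordering is determined by the signs of the sums $D_I$. If $D_i>\tau_i^n$, then $D_I>0$ for all $I\ni i$. Hence the ordering is almost surely a function of $(D_l)_{l\ne i}$ and $D_i\wedge\tau_i^n$. The conditional expectation of $\xi_i$ given these variables is $\zeta_i^n$, so $\E[\xi_i\mid\cR_n]=\E[\zeta_i^n\mid\cR_n]$. Since $\zeta_i^0$ is $\cR_n$-measurable, the norm in the statement is at most
\[
\sum_{k=1}^n\Big\|\sum_ic_i(\zeta_i^k-\zeta_i^{k-1})\Big\|_2 .
\]

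\textbf{Step 2 (Summation).} The variables $\zeta_i^1-\zeta_i^0$ are independent and centered. Their variances are $\Pb(m_i)\Var(\xi_i\mid Y_i=1)\le\Pb(m_i)$, by \eqref{eq:BL}. This gives the first term of the bound.

Let $k\ge2$. We have $\tau_i^k=\tau_i^{k-1}$ unless the maximum is attained at an interval of length $k$. The martingale property and Jensen's inequality therefore give
\begin{align*}
\E(\zeta_i^k-\zeta_i^{k-1})^2&=\E\big[\iota(\tau_i^k-m_i)-\iota(\tau_i^{k-1}-m_i)\big]\le\sum_{I\ni i,\,|I|=k}\E\,\iota(D_i-D_I-m_i)\\
&\le C\sum_{I\ni i,\,|I|=k}\PP(D_I\le0)^{3/4}\le Cke^{-3km_*^2/8}.
\end{align*}
Each difference is centered and depends only on the $D_l$ with $|l-i|<k$. It is thus correlated with fewer than $4k$ of the differences. So the $k$th norm is at most $Cke^{-3km_*^2/16}|c|$, and summing over $k\ge2$ completes the proof.
\end{proof}

\subsection{Properties of the ordinal information}
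\begin{lemma}\label{lem:J}
We have $J(0)=1$ and, for $\lambda\ge0$,
\[
\frac{\phi(\lambda)^2}{\Phi(\lambda)\Pb(\lambda)}\le J(\lambda)\le\frac{2}{2+\lambda^2}.
\]
Moreover, $J(\lambda)\to1$ as $\lambda\to0$, and $J(\lambda)\sim\lambda\phi(\lambda)$ as $\lambda\to\infty$.
\end{lemma}
\begin{proof}
\textbf{Step 1 (Bounds).} The lower bound is $\mathsf I_1(\lambda)$. For $\cN(s\lambda,s^2)$ steps, the law of the ordering does not depend on $s>0$. Differentiating at $s=1$ gives $\E[\sum_i(\lambda\xi_i+\xi_i^2-1)\mid\cR_n]=0$. For every $a\in\R$ it follows that
\[
\mathsf I_n(\lambda)\le n\Var\big(\xi_1-a(\lambda\xi_1+\xi_1^2-1)\big)=n\big[(1-a\lambda)^2+2a^2\big].
\]
The choice $a=\lambda/(2+\lambda^2)$ gives the upper bound. For $\lambda\ge1$, Lemma~\ref{lem:cens} with $c_i=1$ gives $0\le J(\lambda)-\mathsf I_1(\lambda)\le2\Pb(\lambda)+Ce^{-3\lambda^2/4}$. Since $\mathsf I_1(\lambda)\sim\lambda\phi(\lambda)$, the statement at infinity follows.

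\textbf{Step 2 (Zero drift).} Let $B$ be a Brownian motion on $[0,1]$, and let $\mathcal O$ be the completed $\sigma$-field generated by the ordering of its values at dyadic times. By \eqref{eq:Ik} and martingale convergence along $n=2^l$, we have $J(0)=\Var\E[B_1\mid\mathcal O]$. We show that $B_1$ is $\mathcal O$-measurable.

The function $F(x)=\int_0^1\mathbf 1\{B_s<x\}ds$ is $C^1$, and its derivative is the local time $\ell(x)$. By Ray's theorem, the local time accumulated before the first visit to a level $a>0$ is positive throughout $[0,a)$; see \cite[Chapter~6]{MP} for both facts. Applying this to rational levels of both signs shows that $\ell>0$ on $(\min B,\max B)$.

For dyadic $t$, the variable $G_t=F(B_t)$ is the limit of the normalized ranks of $B_t$. Hence the continuous process $G$ is $\mathcal O$-measurable. By the mean value theorem and L\'evy's theorem, its dyadic quadratic variation is $\int_0^t\ell(B_s)^2ds$. Hence $t\mapsto\ell(B_t)$ is $\mathcal O$-measurable too. Let $\tau_u$ be the first time at which $G=u$. Almost surely $0$ and $B_1$ lie in $(\min B,\max B)$, so
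\[
B_1=F^{-1}(G_1)-F^{-1}(G_0)=\int_{G_0}^{G_1}\frac{du}{\ell(B_{\tau_u})}.
\]
Thus $J(0)=1$. Finally, $J$ is a supremum of continuous functions and $J\le1$, so $J(\lambda)\to1$ as $\lambda\to0$.
\end{proof}

\subsection{The conditional law of the path given its ordering}\label{sub:cond}
Let $B$ be a Brownian motion on $[0,T]$, and take $\xi_i=(B_{t_i}-B_{t_{i-1}})/\sqrt{\Delta_n}$. The means may now depend on $n$. We consider three cases:
\begin{itemize}
\item[(i)] $\max_i|m_i|\to0$, and $j\equiv1$;
\item[(ii)] $\max_i|m_i-m(t_i)|\to0$ for a continuous function $m>0$ on $[0,T]$, and $j=J\circ m$;
\item[(iii)] $\min_im_i\to\infty$, and $j\equiv0$.
\end{itemize}
Write $B(f)=\int_0^Tf\,dB$ and $O_n(f)=\E[B(f)\mid\cR_n]$.

\begin{lemma}[Conditional central limit theorem]\label{lem:CLT}
In each case, for every continuous $f$,
\[
\E\big[e^{\mathrm iB(f)}\mid\cR_n\big]=\exp\Big(\mathrm iO_n(f)-\frac12\int_0^T(1-j)f^2dt\Big)+o_{\PP}(1).
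\]
\end{lemma}
\begin{proof}
We may replace $B(f)$ by $B_n(f)=\sqrt{\Delta_n}\sum_if(t_i)\xi_i$, since the difference tends to zero in $L^2$.

\textbf{Step 1 (Case (i)).} Fix $k$ and divide the steps into consecutive groups of $k$, with fewer than $k$ left over. The orderings within the groups are independent and $\cR_n$-measurable. Conditioning on them alone can only increase the expected conditional variance. The contribution of one group is continuous in its means and coefficients, so
\[
\limsup_n\E\Var(B_n(f)\mid\cR_n)\le\big(1-\mathsf I_k(0)/k\big)\int_0^Tf^2dt .
\]
The right side tends to zero as $k\to\infty$, by Lemma~\ref{lem:J}. This proves case (i). In the remaining steps, the means are bounded below by some $m_*>0$.

\textbf{Step 2 (Cut times).} Call $i$ a cut time if $S_l<S_i<S_{l'}$ whenever $l<i<l'$. The cut times divide the steps into consecutive blocks. An ordering is specified by its blocks and by the ordering of the walk within each block, endpoints included. The event that a given ordering occurs is therefore a product of convex cones, one for the increments of each block. Given $\cR_n$, the blocks are thus independent, and \eqref{eq:BL} applies to each of them.

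For $t\in(0,T)$, let $\cC_n(t)$ be the block containing step $\lceil t/\Delta_n\rceil$. Then
\[
\Var(B_n(f)\mid\cR_n)=\int_0^Tv_n(t)\,dt,\qquad v_n(t):=\frac{1}{|\cC_n(t)|}\Var\Big(\sum_{i\in\cC_n(t)}f(t_i)\xi_i\Bigm|\cR_n\Big)\le\|f\|_\infty^2 .
\]

\textbf{Step 3 (Convergence of the conditional variance).} In case (iii), a given time fails to be a cut time with probability at most $2\sum_{k\ge1}\exp(-k\min_im_i^2/2)\to0$. With probability tending to one, $\cC_n(t)$ is therefore a single step, conditioned only to be positive. Hence $v_n(t)\to f(t)^2$ in probability, and $\int v_n\to\int f^2$ in $L^1$.

In case (ii), consider first a two-sided walk with independent $\cN(\lambda,1)$ steps, $\lambda>0$. Time $0$ is a cut time with probability $\PP(S_k>0\text{ for all }k\ge1)^2>0$. By the ergodic theorem, the block containing step $1$ is finite. Let $\chi(\lambda)$ be the variance of the sum of its steps, conditioned on its cone, divided by its length.

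Call $i$ a $K$-cut time if the defining inequalities hold for $l,l'$ within distance $K$ of $i$. A given time is a $K$-cut time without being a cut time with probability at most $2\sum_{k>K}e^{-km_*^2/2}$. So, outside an event of probability $O(Ke^{-Km_*^2/2})$, the cut times within distance $K$ of a given step are determined by the increments within distance $2K+1$. The same is true of two-sided walks with drift at least $m_*$.

Fix $s\ne t$ in $(0,T)$. The increments in the two windows around steps $\lceil s/\Delta_n\rceil$ and $\lceil t/\Delta_n\rceil$ converge in total variation to those of two independent two-sided walks, with drifts $m(s)$ and $m(t)$. Let $n\to\infty$ and then $K\to\infty$. The lengths and internal orderings of $\cC_n(s)$ and $\cC_n(t)$ converge jointly in law to those of the two corresponding blocks. For a fixed length and ordering, the conditional variance is continuous in the means and coefficients. Hence $(v_n(s),v_n(t))$ converges in law to a pair of independent variables distributed as $f(s)^2\chi(m(s))$ and $f(t)^2\chi(m(t))$. Bounded convergence, applied to the mean and the variance, gives
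\[
\int_0^Tv_n(t)\,dt\longrightarrow\int_0^Tf(t)^2\,\E\chi(m(t))\,dt\qquad\text{in }L^2 .
\]
Taking $f\equiv1$ and $m_i\equiv\lambda$ and comparing with \eqref{eq:Ik} shows that $\E\chi(\lambda)=1-J(\lambda)$.

\textbf{Step 4 (Lyapunov's condition).} By \eqref{eq:BL}, the conditional fourth central moments of the block contributions to $B_n(f)$ have sum at most $3\|f\|_\infty^4\int_0^T\Delta_n|\cC_n(t)|\,dt$. This tends to zero in $L^1$, because $|\cC_n(t)|$ is tight and $\Delta_n|\cC_n(t)|\le T$. Lyapunov's theorem, applied conditionally on $\cR_n$, completes the proof.
\end{proof}

\begin{theorem}[Limit of conditional expectations]\label{thm:cond}
Let $B'$ be a Brownian motion independent of $B$, and put
\[
\cY_t=\int_0^t\sqrt j\,dB+\int_0^t\sqrt{1-j}\,dB' .
\]
In each of the cases (i)--(iii), for all integrable functionals $Z_1,\dots,Z_k$ of $B$,
\[
\big(\E[Z_l\mid\cR_n]\big)_{l\le k}\Rightarrow\big(\E[Z_l\mid\cY]\big)_{l\le k}.
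\]
\end{theorem}
\begin{proof}
Taking expectations in Lemma~\ref{lem:CLT} gives $\E e^{\mathrm iO_n(f)}\to\exp(-\frac12\int jf^2)$. Since $O_n$ is linear in $f$, its finite-dimensional laws converge to those of $O(f):=\int f\sqrt j\,d\cY=\E[B(f)\mid\cY]$. Moreover,
\[
\E[e^{\mathrm iB(f)}\mid\cY]=\exp\Big(\mathrm iO(f)-\frac12\int(1-j)f^2\Big).
\]
Lemma~\ref{lem:CLT} now proves the assertion for finite linear combinations of the variables $e^{\mathrm iB(f)}$. These combinations are dense in complex $L^1(\sigma(B))$, and conditional expectations are $L^1$ contractions. The general case follows.
\end{proof}

\section{Supporting Results for the Main Theorem}\label{app:B}
\subsection{Gaussian approximation and measure transfer}
\begin{lemma}\label{lem:TV}
For $\vartheta$ in a compact subset of $(1/2,1)$, the laws of $A$ satisfy $\|\PP_\eta-\PB_\eta\|_{\mathrm{TV}}\le C/L_0$. Moreover, $d\PB_\eta/d\QQ_\eta=H_\kappa(A-M_\eta)$, where
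\[
H_\kappa(x)=\exp\Big(\frac\kappa2(T-x_T^2)-\frac{\kappa^2}2\int_0^Tx_t^2dt\Big)\in(0,e^{\kappa T/2}].
\]
\end{lemma}
\begin{proof}
Let $\tau$ be the first time at which $L_0-A_t=L_0e^{-\kappa T}/2$. By \eqref{eq:A}, the two drifts differ by at most $C/L_0$ before $\tau$. Girsanov's theorem and Pinsker's inequality bound the distance between the laws stopped at $\tau\wedge T$ by $C/L_0$. Under $\PB_\eta$, the event $\{\tau\le T\}$ forces $\sup_{t\le T}|U_t|\ge L_0e^{-\kappa T}/2$, which has probability at most $C/L_0$. This proves the first assertion. The second is Girsanov's formula for $U$, with $\int_0^TB\,dB=(B_T^2-T)/2$.
\end{proof}

When $\eta-\eta_n\to0$, we have $L_0\asymp\varepsilon^{-1}$, so the distance tends to zero. Since $H_\kappa$ is bounded, tightness and convergence in probability of rank statistics pass from $\QQ_{n,0}$ to $\PB_{n,0}$ and $\PP_{n,0}$.

\subsection{Local asymptotic normality in regimes I and II}\label{sub:12}
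\begin{lemma}\label{lem:transfer}
Assume case (i) or (ii) of Subsection~\ref{sub:cond}. Let $\kappa(\cdot)$ be continuous, and let $U$ solve $dU=-\kappa(t)U\,dt+dB$, $U_0=0$. Let $f_h\in C[0,T]$ be linear in $h\in\R^p$, and let $Z_h$ be the density of the law of $\int_0^\cdot f_h\,dt+U$ with respect to Wiener measure. Suppose that $Z_{n,h}$ are positive probability densities on Wiener space, with $Z_{n,h_n}\to Z_h$ in probability whenever $h_n\to h$. Then the restrictions of the corresponding laws to $\cR_n$ satisfy \eqref{eq:LAN} with $h^\top\Gamma h=\cE_j(f_h)$, where $\cE_j$ is formed with $\kappa(\cdot)$.
\end{lemma}
\begin{proof}
By Scheff\'e's lemma, the densities converge in $L^1$. Theorem~\ref{thm:cond} then gives $\E[Z_{n,h_n}\mid\cR_n]\Rightarrow\E[Z_h\mid\cY]$, jointly for finitely many sequences $h_n\to h$. The variables $\E[Z_{n,0}\mid\cR_n]$ are uniformly integrable and have a positive limit. Therefore, under the law with density $Z_{n,0}$, the likelihood ratios on $\cR_n$ converge jointly in law to $\E[Z_h\mid\cY]/\E[Z_0\mid\cY]$, taken under the law with density $Z_0$.

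These are the likelihood ratios of the experiment in which one observes
\[
d\cY=\sqrt j\,f_h\,dt+\sqrt j\,dU+\sqrt{1-j}\,dB' .
\]
This is a shift of a centered Gaussian process that is a linear image of $(B,B')$. Adding the drifts $u'+\kappa u$ and $y$ to $B$ and $B'$ adds the drift $\sqrt j\,u'+\sqrt{1-j}\,y$ to $\cY$. The Cameron--Martin norm of a shift of a linear image is the least norm of a shift that produces it \cite[Section~3.7]{Bog}. The squared norm of our shift is thus $\cE_j(f_h)$, and the limiting log-likelihood ratio is $h^\top\Xi-\frac12h^\top\Gamma h$ with $\Xi\sim\cN(0,\Gamma)$.

Define the $l$th coordinate of $\Xi_n$ as the log-likelihood ratio at $h=e_l$ plus $\Gamma_{ll}/2$. Joint convergence shows that $\Xi_n\Rightarrow\Xi$ and that the remainder in \eqref{eq:LAN} tends to zero when $h_n$ converges. Bounded sequences are handled by passing to subsequences.
\end{proof}

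\begin{theorem}\label{thm:LAN12}
In regimes I and II, \eqref{eq:LAN} and \eqref{eq:sig} hold with the positive definite matrix defined by
\[
h^\top\Gamma h=\cE_j(f_h),\qquad f_h(t)=e^{\kappa_0(T-t)}\big(h_1+h_2(T-t)\big),\qquad j(t)=J(\lambda_*e^{\kappa_0(T-t)}).
\]
In regime II, $V_1<V_j<\infty$.
\end{theorem}
\begin{proof}
Under $\QQ_{n,0}$, the process $B=A-M_{\eta_n}$ is a Brownian motion, and the means $m_i(\eta_n)$ fall under case (i) or (ii). Put $F_n=M_{\eta_n+r_nh}-M_{\eta_n}$. Lemma~\ref{lem:TV} and the Cameron--Martin formula give
\[
Z_{n,h}:=\frac{d\PB_{n,h}}{d\QQ_{n,0}}=H_{\kappa_0+r_nh_2}(B-F_n)\exp\Big(\int_0^TF_n'\,dB-\frac12\int_0^T(F_n')^2dt\Big).
\]
We have
\[
M_\eta'(t)=\frac{\lambda}{\sqrt{\Delta_n}}\,e^{\kappa(T-t)}\,\frac{\kappa\Delta_n}{e^{\kappa\Delta_n}-1},\qquad\frac{\lambda_n}{\sqrt{\Delta_n}}=\frac1{r_n}\to\infty .
\]
So $F_n'\to f_h$ uniformly in $t$ and locally uniformly in $h$, and Lemma~\ref{lem:transfer} applies.

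If $\cE_j(f)=0$, the minimizer in \eqref{eq:E} has $u=0$ and $y=0$. Then $f=0$, because $j>0$ by Lemma~\ref{lem:J}. Hence $\Gamma$ is positive definite. Next,
\[
1/(\Gamma^{-1})_{22}=\min_{h_1}\cE_j(f_{(h_1,1)})=\cX_T^{-2(1-\vartheta_0)}\min_c\cE_j\big((t-c)\cX_t^{1-\vartheta_0}\big),
\]
which gives \eqref{eq:sig}. In regime II, Lemma~\ref{lem:J} gives $\sup j<1$. For $f\ne0$, the choice $u'=(1-a)f$ with small $a>0$ yields
\[
\cE_j(f)\le(1-a)^2\cE_1(f)+a^2\int_0^T\frac{j}{1-j}f^2dt<\cE_1(f).
\]
Hence $V_1<V_j<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $x=x^{\theta_0}$. Uniqueness for the ordinary differential equation gives $b_{\theta_0}(x(t))>0$ on $[0,T]$. The means $m_i=(x(t_i)-x(t_{i-1}))/(\varepsilon\sqrt{\Delta_n})$ therefore fall under case (i) if $\rho=0$, and under case (ii) with $m=\rho\,b_{\theta_0}(x)$ otherwise.

At the parameter $\theta_0+\varepsilon h_n$, with $h_n\to h$, the process $(X-x)/\varepsilon$ has unit diffusion coefficient. Its drift at position $u$ has linear growth and converges locally uniformly to $h^\top\partial_\theta b_{\theta_0}(x(t))-\kappa(t)u$. Its Girsanov density thus converges in probability to that of the linear equation with this drift. The solution of the linear equation is $h^\top\partial_\theta x^{\theta_0}+U$, and Lemma~\ref{lem:transfer} applies.
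\end{proof}

\subsection{Local asymptotic normality in regime III}
In this subsection we write $\lambda=\lambda_n$, $N=N_n$, $y_i=\kappa_0\lambda^2(T-t_i)$, $v_i=(1,y_i)^\top$ and $p_i=\Pb(m_i(\eta_n))=\Pb(\lambda e^{y_i/\lambda^2})$. The inequalities $m\le\phi(m)/\Pb(m)\le m+1/m$ for $m>0$ give
\begin{equation}\label{eq:Mills}
e^{2y/\lambda^2}\le-\frac{d}{dy}\log\Pb(\lambda e^{y/\lambda^2})\le e^{2y/\lambda^2}+\lambda^{-2}.
\end{equation}

\begin{lemma}[Location of the upward moves]\label{lem:N}
Suppose that $\lambda\to\infty$ and $\lambda^2\le2\log n$. Then $N\sim n\phi(\lambda)/(\kappa_0T\lambda^3)$. For every continuous $\varphi$ with $|\varphi(y)|\le Ce^{y/2}$,
\[
\frac1N\sum_ip_i\varphi(y_i)\to\int_0^\infty\varphi(y)e^{-y}dy .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:Mills}, $p_i\le\Pb(\lambda)e^{-y_i}$, and the ratio of the two sides tends to one uniformly for bounded $y_i$. The $y_i$ form a grid that starts at $0$, has mesh $\kappa_0\lambda^2\Delta_n\to0$, and has length tending to infinity. Dominated convergence of Riemann sums gives
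\[
\frac{\kappa_0\lambda^2\Delta_n}{\Pb(\lambda)}\sum_ip_i\varphi(y_i)\to\int_0^\infty\varphi(y)e^{-y}dy .
\]
Both assertions follow on taking $\varphi\equiv1$ and using $\Pb(\lambda)\sim\phi(\lambda)/\lambda$.
\end{proof}

\begin{theorem}\label{thm:LAN3}
In regime III, if $N\to\infty$, then \eqref{eq:LAN} and \eqref{eq:sig} hold with
\[
\Xi_n=-N^{-1/2}\sum_iv_i(Y_i-p_i),\qquad\Gamma=\begin{pmatrix}1&1\\1&2\end{pmatrix}.
\]
\end{theorem}
\begin{proof}
Since $(\Gamma^{-1})_{22}=1$ and $\kappa_0^2/\mu^2=(1-\vartheta_0)^2$, \eqref{eq:sig} holds. Since $N\le ne^{-\lambda^2/2}$, Lemma~\ref{lem:N} applies. All estimates below are uniform over bounded $h$. The means under $\QQ_{n,h}$ are
\[
m_i(h)=\lambda\exp\big\{\lambda^{-2}(y_i+N^{-1/2}v_i^\top h)\big\},\qquad\text{so that}\quad\lambda^2-1\le m_i(h)^2\le C\lambda^2\quad\text{for large }n.
\]

\textbf{Step 1 (Reduction to independent increments).} Apply case (iii) of Theorem~\ref{thm:cond} under $\QQ_{n,h_n}$. There $\cY=B'$, so $\E[H_{\kappa_0}(B)\mid\cR_n]\to1$ in probability, and hence in $L^1$. Also $H_\kappa(B)\to H_{\kappa_0}(B)$ in $L^1$ as $\kappa\to\kappa_0$. The laws of $R_n$ under $\PB_{n,h_n}$ and $\QQ_{n,h_n}$ are therefore at total-variation distance $o(1)$. It suffices to prove \eqref{eq:LAN} for $\QQ$.

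\textbf{Step 2 (Likelihood of the signs).} Put $\rho_i(h)=\log(\Pb(m_i(h))/p_i)$. By \eqref{eq:Mills},
\begin{equation}\label{eq:rho}
|\rho_i|\le CN^{-1/2}(1+y_i)\quad\text{for all }i,\qquad\sqrt N\rho_i=-v_i^\top h+o(1)\quad\text{uniformly for bounded }y_i .
\end{equation}
With Lemma~\ref{lem:N}, this gives
\begin{equation}\label{eq:sums}
\sum_ip_i\big(\rho_i+N^{-1/2}v_i^\top h\big)^2\to0,\qquad\sum_ip_i(e^{\rho_i}-1-\rho_i)\to\tfrac12h^\top\Gamma h,\qquad\sum_ip_ie^{|\rho_i|}(e^{\rho_i}-1)^2\le C .
\end{equation}
Let $a_i=\log[(1-p_ie^{\rho_i})/(1-p_i)]$. Both $p_i$ and $p_ie^{\rho_i}$ are at most $1/2$, so
\[
(1-p_i)a_i=-p_i(e^{\rho_i}-1)+O\big(p_i^2(e^{\rho_i}-1)^2\big).
\]
Since $\max_ip_i\to0$, \eqref{eq:sums} shows that the log-likelihood ratio of $Y=(Y_i)$ is
\[
\sum_i(Y_i-p_i)(\rho_i-a_i)+\sum_i\big[p_i\rho_i+(1-p_i)a_i\big]=h^\top\Xi_n-\tfrac12h^\top\Gamma h+o_{\PP}(1).
\]
Lemma~\ref{lem:N} and Lyapunov's theorem give $\Xi_n\Rightarrow\cN(0,\Gamma)$.

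\textbf{Step 3 (Sufficiency of the signs).} For $u\in[0,1]$, write $\QQ_u=\QQ_{n,uh}$, with expectation $\E_u$. Let $\pi_u=\QQ_u(R_n)/\QQ_u(Y)$ be the conditional probability of the observed ranks given the observed signs. We must show that $\pi_1/\pi_0\to1$ in $\QQ_0$-probability.

The derivative $\Upsilon_u=\partial_u\log\pi_u$ is the difference of scores bounded in Lemma~\ref{lem:cens}, with
\[
c_i=\partial_um_i(uh),\qquad|c_i|\le C\lambda^{-1}N^{-1/2}(1+y_i)\le C\lambda N^{-1/2}.
\]
That lemma, together with \eqref{eq:rho} and Lemma~\ref{lem:N}, yields
\[
\E_u\Upsilon_u^2\le C\lambda^{-2}+Ce^{-3\lambda^2/4}\,n\lambda^2/N\le C\lambda^{-2}+C\lambda^5e^{-\lambda^2/4}\to0,
\]
uniformly in $u$. By independence and \eqref{eq:sums}, with $\rho_i=\rho_i(uh)$,
\[
\E_u\Big(\frac{\QQ_0(Y)}{\QQ_u(Y)}\Big)^2\le\exp\Big(2\sum_ip_ie^{-\rho_i}(e^{\rho_i}-1)^2\Big)\le C .
\]
Now write $\pi_1-\pi_0=\int_0^1\pi_u\Upsilon_u\,du$ and sum over the finitely many rank vectors. The Cauchy--Schwarz inequality gives
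\[
\E_0\Big|\frac{\pi_1}{\pi_0}-1\Big|\le\int_0^1\E_u\Big[\frac{\QQ_0(Y)}{\QQ_u(Y)}\,|\Upsilon_u|\Big]du\to0 .\qedhere
\]
\end{proof}

\subsection{Asymptotics of the upward-move estimator}
\begin{lemma}\label{lem:prelim}
Suppose that $N_n\to\infty$. Under $\PP_{n,0}$, we have $\widehat N_n/N_n\to1$ in probability and $\delta_n^{-1}(\widetilde\eta_n-\eta_n)=O_{\PP}(1)$. In regime III, $\delta_n^{-1}(\widetilde\eta_n-\eta_n)=\Gamma^{-1}\Xi_n+o_{\PP}(1)$.
\end{lemma}
\begin{proof}
We may work under $\QQ_{n,0}$. The first assertion follows from Chebyshev's inequality.

In regimes I and II, put $G_n(h)=\sqrt{\Delta_n}\,\Psi_n(\eta_n+\delta_nh)$. The vector $G_n(0)$ is centered and has bounded variance. The Jacobian of $G_n$ is $\Delta_n\sum_i(m_i/\lambda_n)\phi(m_i)z_iz_i^\top$, with $m_i=m_i(\eta_n+\delta_nh)$. It converges locally uniformly to the positive definite matrix
\[
G=\int_0^Te^{\kappa_0s}\phi(\lambda_*e^{\kappa_0s})\begin{pmatrix}1&s\\s&s^2\end{pmatrix}ds .
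\]
In regime III, put $G_n(h)=\lambda_n^2\delta_n\Psi_n(\eta_n+\delta_nh)$ and $G=\Gamma$. By \eqref{eq:rho} and Lemma~\ref{lem:N},
\[
G_n(h)=N_n^{-1/2}\sum_iv_i(Y_i-p_ie^{\rho_i})=-\Xi_n+\Gamma h+o(1).
\]
In all regimes, $G_n(0)$ is tight and $G_n(h)=G_n(0)+Gh+o(1)$ locally uniformly. With probability tending to one, $G_n$ therefore points outward on a sphere of any fixed radius around $-G^{-1}G_n(0)$. As $G_n$ is the gradient of a strictly convex function, its unique zero then lies inside that sphere. Hence $\delta_n^{-1}(\widetilde\eta_n-\eta_n)=-G^{-1}G_n(0)+o_{\PP}(1)$.
\end{proof}

\subsection{Reduction of arbitrary estimators to ranks}
\begin{lemma}\label{lem:Ramsey}
Let $\PP_1,\dots,\PP_k$ be laws of a vector $\mathbf X\in\R^{n+1}$, under each of which a tie has probability at most $\alpha$. Let $w_1,\dots,w_k:\R\to[0,1]$ and $S:\R^{n+1}\to\R$ be measurable. For every $\gamma>0$, there is a randomized function $S'$ of the ranks of $\mathbf X$ such that
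\[
\E_l\,w_l(S')\le\sup_{g\in\mathcal G}\E_l\,w_l\big(S(g(\mathbf X))\big)+\alpha+3\gamma,\qquad l=1,\dots,k,
\]
where $g$ acts on each coordinate.
\end{lemma}
\begin{proof}
Let $U_0,U_1,\dots$ be independent uniform variables on $[0,1/2]$, independent of $\mathbf X$. Color each set of positive integers $a_0<\dots<a_n$ by the finite list
\[
\Big\lfloor\gamma^{-1}\,\E\,w_l\big(S(a_{r(0)}+U_0,\dots,a_{r(n)}+U_n)\big)\Big\rfloor,\qquad l\le k,\quad r\text{ a permutation of }\{0,\dots,n\}.
\]
There are finitely many colors. By Ramsey's theorem, there is an infinite set $a_0<a_1<\cdots$ whose subsets of size $n+1$ all have the same color. If $\mathbf X$ has no ties and has rank vector $r$, put $S'=S(a_{r(0)}+U_0,\dots,a_{r(n)}+U_n)$. Otherwise put $S'=0$.

Choose disjoint compact intervals $I_0<\dots<I_M$ such that, under each law, the coordinates of $\mathbf X$ lie in distinct intervals with probability at least $1-\alpha-\gamma$. For $b>0$, define a random $g\in\mathcal G$ by $g(x)=a_i+U_i+bx$ on $I_i$, with linear interpolation between the intervals and slope $b$ outside them.

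Condition on a value of $\mathbf X$ whose coordinates lie in distinct intervals. If $b$ is small enough, the conditional law of $g(\mathbf X)$ is within total-variation distance $\gamma$ of the law obtained with $b=0$, uniformly over such values. By the coloring, the expected loss for $b=0$ is within $\gamma$ of that of $S'$. Averaging over $\mathbf X$, and bounding the average over $g$ by the supremum, proves the claim.
\end{proof}

\end{document}
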